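\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\Tb}{\overline{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\operatorname{proj}_{\mho}}

\begin{document}
\title{ResNet-Based Adaptive Target Tracking Without Hessian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the tracking theorem of Nino, Patil, Insinger, Eisman, and Dixon. The theorem concerns ResNet-based adaptive control of second-order nonlinear systems with a known full-row-rank input matrix, a bounded disturbance, and a bounded reference. The mean value inequality replaces the network Hessian bounds on which the original proof depends. Under the same gain condition and the same properties of the parameter projection, the same exponential estimate is obtained on a larger ball of initial conditions. The argument applies to arbitrary smooth activation functions.
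\end{abstract}

\section{Introduction}

Neural networks (NNs) allow an adaptive controller to compensate for dynamics that have no known parametric form. Lyapunov-based update laws were first derived for shallow networks \cite{Lewis} and later for every layer of a deep neural network (DNN) \cite{PatilDNN}. Residual neural networks (ResNets) \cite{He1}, including their pre-activation variant \cite{He2}, have since been treated in \cite{PatilRes} and \cite{Nino}.

All of these networks are nonlinear in their weights, so the stability analysis must account for the remainder of a linearization. For one hidden layer, \cite{Lewis} bounds the higher-order terms linearly in the weight error, using bounds on the activation and its slope. For deep networks, the remainder has been treated as a bounded disturbance \cite{PatilRes,PatilFlow}, which must then be dominated by a robust term or added to the ultimate bound. Alternatively, it has been bounded quadratically in the weight error by means of the network Hessian \cite{PatilComp,Bounds}.

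The result in \cite[Theorem 1]{Nino} establishes exponential convergence to a ball whose radius contains no remainder term. Its proof takes the second route and cites \cite[Theorem 1]{Bounds}, which rests on three lemmas estimating the layer outputs, the Jacobian, and the Hessian blocks. Those lemmas are proved for fully connected networks with bounded first and second activation derivatives, and their extension to shortcut connections is not written out. Two nested contradiction arguments then confine the solution to the approximation domain.

This work presents a proof of the theorem that needs no Hessian estimate. The key observation is that the Lyapunov calculation uses only a bound on the remainder that is \emph{linear} in the weight error. Such a bound follows from the mean value inequality on the compact weight set, whatever the architecture. In addition, the resulting estimate is a weighted average of two constants, so a single continuation step gives confinement, and gives it for more initial conditions. The controller, the Lyapunov function, and the constants in Young's inequality are those of \cite{Nino}. The linear treatment of the remainder follows the idea of \cite{Lewis}, and the continuation principle is standard \cite{Khalil}.

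\section{Deep Residual Neural Network Model}

The network of \cite{Nino} has input $\kappa\in\R^{4n}$ and blocks indexed by $i\in\{0,\ldots,b\}$. Block $i$ is the fully connected DNN
\begin{equation*}
\Phi_i(v)\triangleq W_{i,\ell_i}^{\top}\phi_{i,\ell_i}\bigl(\cdots W_{i,1}^{\top}\phi_{i,1}(W_{i,0}^{\top}v)\bigr)\in\R^n,
\end{equation*}
where each $\phi_{i,j}$ applies smooth scalar activation functions entrywise and appends a $1$ for the bias. With pre-activation maps $\psi_i$ of the same form and $\kappa^a\triangleq[\kappa^\top\ 1]^\top$, the blocks are connected by
\begin{equation}
\kappa_1\triangleq\Phi_0(\kappa^a),\qquad
\kappa_{i+1}\triangleq\kappa_i+\Phi_i(\psi_i(\kappa_i)),
\label{eq:net}
\end{equation}
for $i\in\{1,\ldots,b\}$. The entries of all the matrices $W_{i,j}$ form the vector $\Theta\in\R^{p}$. The output $\Psi(\kappa,\Theta)\triangleq\kappa_{b+1}$ is a smooth function, and its Jacobian is denoted by $\Psi'\triangleq\partial\Psi/\partial\Theta$. Vector norms are Euclidean, and matrix norms are the induced norms.

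\section{Problem Formulation}

The plant and the reference evolve according to
\begin{align}
\ddot q&=f(q,\dot q)+g(q,\dot q,t)u+\omega(t),\label{eq:plant}\\
\ddot q_d&=f_d(q_d,\dot q_d),\label{eq:ref}
\end{align}
where $q,q_d\in\R^n$, $u\in\R^m$, and $f$, $g$, $\omega$ are continuously differentiable. The functions $f$ and $f_d$ are unknown. The matrix $g$ is known and has full row rank, so $g^+\triangleq g^\top(gg^\top)^{-1}$ is a right inverse.

\begin{assumption}\label{as:bounds}
The bounds $\|\omega(t)\|\le\overline\omega$, $\|q_d(t)\|\le\overline q_d$, and $\|\dot q_d(t)\|\le\overline{\dot q}_d$ hold for all $t\ge0$, with known constants.
\end{assumption}

The goal is to drive the tracking error $e\triangleq q_d-q$ exponentially to a neighborhood of the origin.

\section{Control Synthesis}

This section recalls the design of \cite{Nino}, which uses gains $k_1,k_2,k_3>0$, the filtered error $r\triangleq\dot e+k_1e$, and the network input $\kappa\triangleq[q^\top\ \dot q^\top\ q_d^\top\ \dot q_d^\top]^\top$.

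\subsection{Residual Neural Network Function Approximation}

Let $\mho\subset\R^p$ be a compact convex set with smooth boundary that contains the origin in its interior, and let $\Tb\triangleq\max_{\Theta\in\mho}\|\Theta\|>0$. Fix $\Theta^*\in\mho$ and define the reconstruction error
\begin{equation}
\varepsilon(\kappa)\triangleq f_d(q_d,\dot q_d)-f(q,\dot q)-\Psi(\kappa,\Theta^*).
\label{eq:eps}
\end{equation}
In \cite[Assumption 2]{Nino}, a strictly convex objective singles out $\Theta^*$. How $\Theta^*$ is chosen plays no role here.

\subsection{Control Design}

Given a symmetric positive-definite $\Gamma\in\R^{p\times p}$, the control input and the weight estimate $\Th$ are generated by
\begin{align}
u&=g^+\bigl((1-k_1^2)e+(k_1+k_2)r+\Psi(\kappa,\Th)\bigr),\label{eq:u}\\
\dot{\Th}&=\proj\bigl(\Gamma(\Psi'(\kappa,\Th)^\top r-k_3\Th)\bigr),\label{eq:law}
\end{align}
with $\Th(t_0)\in\mho$. Let $\Tt\triangleq\Theta^*-\Th$. Solutions are locally absolutely continuous, and differential relations are understood almost everywhere. As in \cite{Nino}, the analysis relies on three standard properties of the projection.
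\begin{enumerate}
\item[(P1)] The estimate $\Th$ remains in $\mho$.
\item[(P2)] $\Tt^\top\Gamma^{-1}\proj(\Gamma y)\ge\Tt^\top y$ for all $y\in\R^p$ and $\Th\in\mho$.
\item[(P3)] Closed-loop solutions exist locally, and a solution that is bounded on a finite interval $[t_0,T)$ extends beyond $T$.
\end{enumerate}

\begin{rem}
Both of the usual operators in \cite[Appendix E]{KKK} have these properties. The smooth operator acts in a boundary layer. It is locally Lipschitz, keeps $\Th$ in the outer set $\mho$, and satisfies (P2) when $\Theta^*$ lies in the inner set \cite[Lemma E.1]{KKK}, a condition left implicit in \cite{Nino}.\footnote{If the layer is placed outside $\mho$, every $\Theta^*\in\mho$ is allowed. The proofs below then apply with (P1), (\ref{eq:adm}), and the maximum in Lemma~\ref{lem:adm} taken over the enlarged set.} In the variables $(q,\dot q,\Th)$, the closed loop is then continuous in $t$ and locally Lipschitz in the state, which gives (P3) \cite[Ch. 3]{Khalil}.

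The discontinuous operator projects onto the tangent cone of $\mho$ in the metric $\Gamma^{-1}$. It subtracts $\Gamma\nu$ for an outward normal $\nu$, and $\Tt^\top\nu\le0$ gives (P2) for every $\Theta^*\in\mho$. A continuous vector field projected in this way on a closed convex set has a local solution in that set from each of its points \cite[Corollary 5.4]{Hauswirth}. With time adjoined as a state, this gives (P1) and local existence. A bounded solution has bounded velocity, so it has a limit at $T$ from which it can be restarted.
\end{rem}

\section{Stability Analysis}

The nonlinear dependence on the weights enters the analysis only through the difference
\begin{equation}
R\triangleq\Psi(\kappa,\Theta^*)-\Psi(\kappa,\Th)-\Psi'(\kappa,\Th)\Tt.
\label{eq:R}
\end{equation}
Combining (\ref{eq:plant})--(\ref{eq:u}) and (\ref{eq:R}) gives the error system
\begin{equation}
\begin{aligned}
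\dot e&=r-k_1e,\\
\dot r&=-e-k_2r+\Psi'(\kappa,\Th)\Tt+R+\varepsilon-\omega.
\end{aligned}
\label{eq:cl}
\end{equation}
A continuous, strictly increasing, unbounded function $\rho_0:\R_{\ge0}\to\R_{\ge0}$ is called \emph{admissible} if
\begin{equation}
\|R\|\le2\Tb\rho_0(\|\kappa\|)\|\Tt\|
\label{eq:adm}
\end{equation}
for all $\kappa\in\R^{4n}$ and $\Th\in\mho$. The polynomial used in \cite{Nino} is chosen to satisfy $\|R\|\le\rho_0(\|\kappa\|)\|\Tt\|^2$, so it is admissible because $\|\Tt\|\le2\Tb$. However, first derivatives already suffice to produce an admissible function.

\begin{lem}\label{lem:adm}
An admissible $\rho_0$ exists. If the activation functions have bounded slopes, it can be taken to be affine.
\end{lem}

\begin{IEEEproof}
Let $M(s)$ be the maximum of $\|\Psi'(\kappa,\Theta)\|$ over the compact set $\{\|\kappa\|\le s\}\times\mho$. This function is continuous and nondecreasing. Since $\mho$ is convex, the mean value inequality applied to (\ref{eq:R}) gives
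\begin{equation*}
\|R\|\le2M(\|\kappa\|)\|\Tt\|.
\end{equation*}
Hence $\rho_0(s)=s+M(s)/\Tb$ is admissible.

For the second claim, consider the scalar signals $x(\kappa,\Theta)$ for which $|x|+\|\nabla x\|$ is at most a constant times $1+\|\kappa\|$ on $\R^{4n}\times\mho$, where $\nabla$ is the gradient in $\Theta$. This class contains the entries of $\kappa^a$ and is closed under sums. It is also closed under multiplication by a weight $w$ and under an activation $\varsigma$, since
\begin{align*}
|wx|+\|\nabla(wx)\|&\le(1+\Tb)(|x|+\|\nabla x\|),\\
|\varsigma(x)|+\|\nabla(\varsigma(x))\|&\le|\varsigma(0)|+\|\varsigma'\|_\infty(|x|+\|\nabla x\|).
\end{align*}
Every output of (\ref{eq:net}) is built by finitely many of these operations. Thus $M(s)\le C(1+s)$ for some $C>0$, and $\rho_0(s)=C(1+s)/\Tb$ is admissible.\footnote{For fully connected networks, an explicit affine Jacobian bound is given in \cite[Lemma 2]{Bounds}.}
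\end{IEEEproof}

Let $z\triangleq[e^\top\ r^\top\ \Tt^\top]^\top\in\R^\varphi$, where $\varphi\triangleq2n+p$, and let
\begin{equation*}
V\triangleq\tfrac12z^\top Pz,\qquad P\triangleq\operatorname{blkdiag}\{I_{2n},\Gamma^{-1}\}.
\end{equation*}
The smallest and largest eigenvalues of $P$, denoted by $\lambda_1$ and $\lambda_\varphi$, satisfy
\begin{equation}
\lambda_1\|z\|^2\le2V\le\lambda_\varphi\|z\|^2.
\label{eq:sandwich}
\end{equation}
Because $q=q_d-e$ and $\dot q=\dot q_d-r+k_1e$, Assumption~\ref{as:bounds} gives
\begin{equation}
\|\kappa\|\le\sigma(\|z\|),\quad
\sigma(s)\triangleq(k_1+2)s+2(\overline q_d+\overline{\dot q}_d).
\label{eq:kappa}
\end{equation}
For an admissible $\rho_0$, define
\begin{equation*}
\rho(s)\triangleq3\Tb^2\rho_0^2(\sigma(s)),\qquad
k_{\min}\triangleq\min\{k_1,\tfrac13k_2,\tfrac12k_3\}.
\end{equation*}
Let $\lambda_V>0$ satisfy $k_2(k_{\min}-\lambda_V)>\rho(0)$, as the gain condition below requires. Define the radius $d>0$ by
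\begin{equation}
\rho(d)=k_2(k_{\min}-\lambda_V),
\label{eq:d}
\end{equation}
and let $\overline\varepsilon$ be a bound for $\|\varepsilon\|$ on the approximation domain $\Omega\triangleq\{\kappa\in\R^{4n}:\|\kappa\|\le\sigma(d)\}$. Finally, set
\begin{equation*}
\delta\triangleq\frac{3(\overline\omega+\overline\varepsilon)^2}{4k_2}+\frac{k_3\Tb^2}{2},\qquad
\mu\triangleq\sqrt{\frac{\lambda_\varphi\delta}{\lambda_1\lambda_V}}.
\end{equation*}
The set of initial conditions and the ultimate bound are
\begin{equation*}
\mathcal S\triangleq\Bigl\{z:\|z\|<d\sqrt{\lambda_1/\lambda_\varphi}\Bigr\},\qquad
\mathcal U\triangleq\{z:\|z\|\le\mu\}.
\end{equation*}

\begin{thm}\label{thm:main}
Let the system (\ref{eq:plant})--(\ref{eq:ref}) satisfy Assumption~\ref{as:bounds} and be controlled by (\ref{eq:u})--(\ref{eq:law}), with a projection satisfying (P1)--(P3). Let $\rho_0$ be any admissible function, and suppose that
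\begin{equation}
k_{\min}>\lambda_V+\frac{\rho(\mu)}{k_2}.
\label{eq:gain}
\end{equation}
Then every maximal solution with $z(t_0)\in\mathcal S$ and $\Th(t_0)\in\mho$ is defined for all $t\ge t_0$, keeps $\kappa$ in $\Omega$, and converges uniformly exponentially to $\mathcal U$ according to
\begin{equation}
\|z(t)\|^2\le E(t)\frac{\lambda_\varphi}{\lambda_1}\|z(t_0)\|^2+(1-E(t))\mu^2,
\label{eq:main}
\end{equation}
where $E(t)\triangleq\exp(-2\lambda_V(t-t_0)/\lambda_\varphi)$.
\end{thm}

\begin{IEEEproof}
Let $[t_0,T)$ be the largest interval on which the solution exists and $\|z\|<d$. On this interval, $\kappa\in\Omega$ by (\ref{eq:kappa}). Therefore $\|\varepsilon-\omega\|\le\overline\varepsilon+\overline\omega$, and (P1), (\ref{eq:adm}), and (\ref{eq:d}) give
\begin{equation}
\frac{3\|R\|^2}{4k_2}\le\frac{\rho(d)}{k_2}\|\Tt\|^2=(k_{\min}-\lambda_V)\|\Tt\|^2.
\label{eq:Rbound}
\end{equation}
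Differentiating $V$ along (\ref{eq:law}) and (\ref{eq:cl}) and applying (P2), the terms $e^\top r$ and $r^\top\Psi'\Tt$ cancel, leaving
\begin{equation*}
\dot V\le-k_1\|e\|^2-k_2\|r\|^2+r^\top R+r^\top(\varepsilon-\omega)+k_3\Tt^\top\Th.
\end{equation*}
Apply $r^\top y\le\frac{k_2}{3}\|r\|^2+\frac{3}{4k_2}\|y\|^2$ with $y=R$ and with $y=\varepsilon-\omega$. Since $\Tt+\Th=\Theta^*$, also $2\Tt^\top\Th\le\Tb^2-\|\Tt\|^2$. Together with (\ref{eq:Rbound}) and (\ref{eq:sandwich}), these inequalities give
\begin{align*}
\dot V&\le-k_{\min}\|z\|^2+(k_{\min}-\lambda_V)\|\Tt\|^2+\delta\\
&\le-\lambda_V\|z\|^2+\delta\le-\frac{2\lambda_V}{\lambda_\varphi}V+\delta.
\end{align*}
Thus $(2V-\lambda_1\mu^2)/E$ is nonincreasing, and (\ref{eq:sandwich}) gives (\ref{eq:main}) on $[t_0,T)$.

The right-hand side of (\ref{eq:main}) is a weighted average of two constants. The first is less than $d^2$ because $z(t_0)\in\mathcal S$, and the second is less than $d^2$ because (\ref{eq:gain}) reads $\rho(\mu)<\rho(d)$. Hence $\sup_{[t_0,T)}\|z\|<d$. If $T$ were finite, (P3) and continuity would prolong the interval, so $T=\infty$.
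\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{Nino} with its constants unchanged. When $\rho_0$ is the polynomial used there, $d$ equals the radius $\overline\rho^{-1}(k_2(k_{\min}-\lambda_V)-\rho(0))$ of that paper, where $\overline\rho=\rho-\rho(0)$. The sets $\Omega$ and $\mathcal U$, the gain condition, and the estimate are then identical. The initial set in \cite{Nino} is
\begin{equation*}
\|z(t_0)\|\le d\sqrt{\lambda_1/\lambda_\varphi}-\sqrt{\delta/\lambda_V},
\end{equation*}
which is strictly contained in $\mathcal S$ because $\delta>0$. If, as in \cite{Nino}, $g^+$ is bounded uniformly in $t$ for bounded $(q,\dot q)$, then (\ref{eq:u}) also shows that $u$ is bounded.
\end{rem}

\begin{rem}
The affine choice in Lemma~\ref{lem:adm} makes $\rho$ quadratic, whereas a quadratic $\rho_0$ makes it quartic. A second-order bound may still be smaller for small $\Tb$, and Theorem~\ref{thm:main} accepts either choice.

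Although it is not needed above, the second-order bound for (\ref{eq:net}) follows from the induction in Lemma~\ref{lem:adm} when both $\varsigma'$ and $\varsigma''$ are bounded. Indeed,
\begin{align*}
\|\nabla^2(wx)\|&\le2\|\nabla x\|+\Tb\|\nabla^2x\|,\\
\|\nabla^2(\varsigma(x))\|&\le\|\varsigma''\|_\infty\|\nabla x\|^2+\|\varsigma'\|_\infty\|\nabla^2x\|,
\end{align*}
so the Hessian of every signal is at most a constant times $(1+\|\kappa\|)^2$ in norm. Taylor's formula then gives $\|R\|\le C'(1+\|\kappa\|)^2\|\Tt\|^2$ for some $C'>0$.
\end{rem}

\section{Conclusion}

The tracking theorem of \cite{Nino} follows from the mean value inequality, one Lyapunov estimate, and one continuation step. Hessian bounds and strict convexity of the approximation objective are unnecessary, and the same estimate holds on a larger ball of initial conditions. The layer structure of the ResNet is needed only when a polynomial form of the gain condition is desired.

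\end{document}
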